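# Multiclass Learning for Macro-averaged Performance Measures: A Dichotomy and Approximation Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Classifiers with many classes are usually evaluated by computing a score of precision and recall for each class and averaging the results. Macro $F_1$ and mean intersection-over-union (IoU) are the standard examples. Efficient consistent algorithms are known for convex and ratio-of-linear performance measures, with clean or noisy labels, but most macro-averages belong to neither family.

In this paper, we classify all continuous monotone scores that are strictly increasing in recall. Unless NP = RP, a macro-average can be learned to arbitrarily small regret in time polynomial in the number of classes if and only if its score is a concave function of recall alone. We then extend the noise-corrected Frank-Wolfe method of Zhang and Agarwal (2024) to intractable measures. As the number of classes grows, our algorithm attains $2/3$ of the Bayes optimal macro $F_1$ or mean IoU, $0.773$ of the optimum for the geometric mean of precision and recall, and $1-1/e$ of the optimum for their product. The last ratio is optimal, and the second cannot be raised to $0.796$. The algorithm tolerates any known invertible class-conditional noise, while the lower bounds hold even with clean labels and known class probabilities.

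## 1 INTRODUCTION

When a problem has many classes, accuracy says little about the rare ones. Practitioners therefore score each class separately and report the average. Text classification uses macro $F_1$ in this way, and semantic segmentation uses mean IoU.

The theory of such non-decomposable measures treats learning as optimization over the feasible confusion matrices (Narasimhan et al., 2015, 2022). It gives efficient consistent algorithms when the measure is convex in loss form, or is a single ratio of linear functions. Zhang and Agarwal (2024) observed that these algorithms touch the data through only two operations, and that the inverse of the noise matrix corrects both for label noise. However, macro $F_1$ is a sum of $n$ ratios, one per class. Narasimhan et al. (2022) list it among their target measures, but their efficient algorithms do not cover it, and generic plug-in search takes time exponential in $n^2$.

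We determine which macro-averages admit efficient consistent learning, and study how closely the others can be approximated. Table 1 places the results.

**Table 1: Fraction of the Bayes Optimal Performance Attainable in Polynomial Time, Assuming NP ≠ RP**

| Score of precision $P$ and recall $R$ | Attainable | Not attainable above |
|---|---|---|
| Concave function of $R$ | 1 (essentially Narasimhan et al., 2015; Zhang and Agarwal, 2024) | – |
| Every other score | – | a constant below 1 (**this work**) |
| F-measures, IoU | $2/3$ (**this work**) | a constant below 1 (**this work**) |
| $\sqrt{PR}$, Matthews correlation | $0.773$ (**this work**) | $0.7951$ (**this work**) |
| $P^\alpha R$, any $\alpha>0$ | $1-1/e$ (**this work**) | $1-1/e$ (**this work**) |

The paper makes three contributions.

- **Dichotomy:** Any dependence on precision, and any failure of concavity in recall, makes some constant regret computationally unavoidable (Theorem 4). No smoothness or algebraic form is assumed.
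- **Algorithm:** We run noise-corrected Frank-Wolfe over mixtures of one-versus-rest rules and round the result. For F-measures and IoU the rounding beats $1-1/e$, the ratio given by general welfare rounding (Theorems 11 and 12).
- **Thresholds:** For the scores $P^\alpha R^\beta$ with $\beta\le1$, we prove that no ratio above $(1-1/e)^\beta$ is attainable. This matches our algorithm at $\beta=1$ (Theorem 13).

### 1.1 Related Work

**Consistent algorithms for non-decomposable performance measures.** With two classes, tuning one threshold suffices for a wide range of measures (Koyejo et al., 2014). The multiclass framework is due to Narasimhan et al. (2015, 2022). Schultheis et al. (2024) and Kotłowski et al. (2024) treat macro-averages in budgeted and online settings, with convergence guarantees for concave utilities.

**Algorithms for macro $F_1$ and IoU.** Narasimhan et al. (2016) optimize the multiclass F-measure by biconcave programming, a local method. For image-level Dice and IoU, Wang and Dai (2025) point out that non-overlapping predictions lead to a nonlinear assignment problem, which they handle greedily. We know of no published classification of the tractable scores, and of no published global approximation ratio for macro $F_1$ or mean IoU.

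**Learning from noisy labels.** Correction by the inverse noise matrix goes back to work on decomposable losses (Natarajan et al., 2013; Patrini et al., 2017). Zhang and Agarwal (2024) placed it inside iterative algorithms for non-decomposable measures. We keep their two corrected operations and change the set over which the iteration runs.

**Welfare maximization.** Our relaxation is a configuration linear program. Feige (2009) rounds such programs with ratio $1-1/e$ for fractionally subadditive utilities. Our Poisson sharing rule adapts his contention resolution (see also Feige and Vondrák, 2010). Taking the better of two roundings follows Goemans and Williamson (1994), and Theorem 13 uses the partition systems of Feige (1998).

### 1.2 Organization and Notation

**Organization.** Section 2 sets up the problem and Section 3 gives the dichotomy. Section 4 describes the algorithm, and Section 5 gives its guarantee and the lower bounds on ratios. Section 6 concludes. Proofs are in Appendix A.

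**Notation.** We write $[n]=\{1,\dots,n\}$, $\Delta_n$ for the probability simplex, $s_+=\max(s,0)$, and $\|\mathbf A\|_1$ for the induced matrix 1-norm. We set $0/0=0$. Throughout, $Z$ is a Poisson variable with mean 1, and $\xi=1/(1+Z)$. Thus $\mathbf E\xi=1-1/e$ and $\mathbf E\sqrt\xi=0.7731\ldots$

## 2 PRELIMINARIES AND BACKGROUND

**Noisy labels.** Let $D$ be a distribution on $\mathcal X\times[n]$. Its class probabilities are $\eta_i(x)=\mathbf P(Y=i\mid X=x)$, and its priors satisfy $\pi_i\ge\pi_{\min}>0$. The learner sees pairs $(X,\tilde Y)\sim\tilde D$, where $\mathbf P(\tilde Y=i\mid Y=j,X)=T_{ij}$ for a known invertible matrix $\mathbf T$. The noisy class probabilities are $\tilde{\boldsymbol\eta}=\mathbf T\boldsymbol\eta$.

**Macro-averaged performance measures.** A *rule* is a measurable map $g:\mathcal X\to[0,1]$. A randomized classifier $h:\mathcal X\to\Delta_n$ consists of $n$ rules that sum to 1. For class $i$, put
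$$r_i(g)=\mathbf E[\eta_i g]/\pi_i,\qquad m_i(g)=\mathbf E[g]/\pi_i .$$
The recall of $g$ is $r_i$, and its precision is $r_i/m_i$. The pair $(r_i,m_i)$ lies in $\mathcal K=\{(r,m):0\le r\le\min(1,m)\}$.

**Definition 1 (Score).** A *score* is a continuous function $G:[0,1]^2\to[0,1]$ such that $G(P,R)$ is nondecreasing in both arguments and strictly increasing in $R$ whenever $P>0$. We write $\phi(r,m)=G(r/m,r)$ and $\phi_i(g)=\phi(r_i(g),m_i(g))$.

**Definition 2 (Macro-averaged performance).** The performance of $h$ and the Bayes optimal performance are
$$\Psi[h]=\frac1n\sum_{i=1}^n\phi_i(h_i),\qquad \Psi^*=\sup_h\Psi[h].$$
Both refer to the clean distribution. Higher values are better.

A *modulus* of a score is a continuous, concave, nondecreasing function $\omega$ with $\omega(0)=0$ such that, on $\mathcal K$,
$$|\phi(r,m)-\phi(r',m')|\le\omega(|r-r'|+|m-m'|).$$

**Example 1 (Concave recall scores).** These are the scores $G(P,R)=G_0(R)$ with $G_0$ concave, such as the score behind balanced accuracy. They have a modulus by uniform continuity.

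**Example 2 (Ratio-of-linear scores).** For $\alpha,\beta\in(0,1]$, let
$$\phi(r,m)=\frac{r}{r+\alpha(m-r)+\beta(1-r)}.$$
The case $\alpha=\beta=1/2$ is $F_1$, the case $\alpha+\beta=1$ gives all weighted F-measures, and $\alpha=\beta=1$ is IoU. The denominator is at least $\max(r,\beta)$, so differentiation gives the modulus $\omega(s)=2s/\beta$.

**Example 3 (Geometric scores).** For $\alpha>0$ and $\beta\in(0,1]$, let $G=P^\alpha R^\beta$. With $c=1+\alpha/\beta$ we have $\phi^{1/\beta}=r^c/m^{c-1}$. Its partial derivatives are at most $c$ in absolute value, so $\omega(s)=(cs)^\beta$ is a modulus.

The one-versus-rest Matthews correlation of class $i$ is
$$\frac{\sqrt{PR}-\sqrt{\pi_i\mathbf Eh_i}}{\sqrt{(1-\pi_i)(1-\mathbf Eh_i)}}=\sqrt{PR}+O(\pi_i+\mathbf Eh_i).$$
Its macro-average is therefore within $O(1/n)$ of that of $\sqrt{PR}$, and our results for $\sqrt{PR}$ apply to it.

**Learning goal.** As in earlier work, the learner has access to a class probability estimation (CPE) model $\hat{\tilde{\boldsymbol\eta}}$, trained on separate noisy data. It also receives $\mathbf T$, $\pi_{\min}$ and examples from $\tilde D$. We call it *efficient* if training and prediction take time polynomial in $n$, $1/\pi_{\min}$, $\|\mathbf T^{-1}\|_1$ and the bit length of the inputs.

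**Definition 3 (Approximable and tractable scores).** A score is *$\rho$-approximable* if for every fixed $\epsilon>0$ there is an efficient learner with the following property. For all sufficiently large $n$, and all $D$ and $\mathbf T$, given the exact model $\hat{\tilde{\boldsymbol\eta}}=\tilde{\boldsymbol\eta}$, it achieves $\Psi[h]\ge\rho\Psi^*-\epsilon$ with probability at least $2/3$. The score is *tractable* if it is 1-approximable.

The exact model and the arbitrary dependence on $\epsilon$ strengthen our lower bounds. Our algorithm also handles inexact models.

## 3 TRACTABLE MACRO-AVERAGED PERFORMANCE MEASURES

The first result shows that the convex case is the only tractable one.

**Theorem 4 (Dichotomy).** *Assume NP ≠ RP. A score is tractable if and only if it is a concave recall score. Every other score is intractable even when $\mathbf T=\mathbf I$, $\pi_{\min}=\Omega(1/n)$, and $D$ is given explicitly.*

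**Idea behind the dichotomy.** Classes compete for instances. We give a class some instances of its own, and ask how its best score grows as it wins more of a contested instance.

We use the following result of Petrank (1994). There are constants $B\ge3$ and $\epsilon_0>0$ for which the following problem is NP-hard. The input is a family of triples on $3q$ elements, with each element in at most $B$ triples. One must distinguish families containing $q$ disjoint triples from families containing at most $(1-\epsilon_0)q$ disjoint triples.

**Definition 5 (Supply curve).** Let $\mathbf u=(r_0,m_0)\in\mathcal K$ with $m_0>0$ and $r_0<1$, and let $0<\lambda\le1/B$. Put $\mathbf e_\lambda=(1,1/\lambda)$. The *supply curve* of $(\mathbf u,\lambda)$ is
$$V(t)=\max_{s,s'\in[0,1]}\phi(s\mathbf u+s't\,\mathbf e_\lambda),\qquad 0<t<1-r_0 .$$

Since $\phi$ is nondecreasing along rays, the maximum may be restricted to $\max(s,s')=1$. This compact set avoids the origin, which is the only possible discontinuity of $\phi$. So the maximum exists, is nondecreasing in $t$, and is jointly continuous in $(\mathbf u,\lambda,t)$.

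**Proposition 6.** *If every supply curve of $G$ is concave, then $G$ is a concave recall score.*

**Proposition 7.** *If some supply curve of $G$ is not concave, then $G$ is not tractable unless NP = RP. This holds under the restrictions in Theorem 4.*

These propositions give the negative half of Theorem 4. The positive half is a case of Theorem 12.

## 4 RATIO-OF-LINEAR AND GEOMETRIC SCORES

We now describe one algorithm for Examples 1–3. Fix $\epsilon\in(0,1)$, and fix $\zeta\in(0,\epsilon]$ with $\omega(\zeta)\le\epsilon$. We assume that $G$ can be evaluated to within $\epsilon$; for fixed $\epsilon$, a finite table suffices. Constants in $O(\epsilon)$ are absolute.

**Idea behind the algorithm.** Let each class hold a finite mixture $Q_i$ of rules, and put
$$y_i=\mathbf E_{g\sim Q_i}[g],\qquad \mathrm{val}(Q)=\sum_i\mathbf E_{g\sim Q_i}[\phi_i(g)].$$
Call $Q$ *feasible* if $\sum_iy_i\le1$ pointwise. Both $y_i$ and $\mathrm{val}$ are linear in $Q$, so Frank-Wolfe applies once excess demand is penalized. Its linear step splits into $n$ binary problems, in which each class pays a price $p(x)$ for the instances it claims.

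**Noise-corrected operations.** We use the two corrections of Zhang and Agarwal (2024). The first corrects the CPE model. Let $\hat{\boldsymbol\eta}$ be $\mathbf T^{-1}\hat{\tilde{\boldsymbol\eta}}$ with entries clipped to $[0,1]$. Define
$$d_i=\omega\!\left(\frac{\mathbf E|\hat\eta_i-\eta_i|}{\pi_{\min}}\right),\qquad d=\omega\!\left(\frac{\|\mathbf T^{-1}\|_1\,\mathbf E\|\hat{\tilde{\boldsymbol\eta}}-\tilde{\boldsymbol\eta}\|_1}{n\pi_{\min}}\right).$$
Concavity of $\omega$ gives $\frac1n\sum_id_i\le d$.

The second corrects confusion-matrix entries. For every rule $g$,
$$\mathbf E[\eta_ig]=\mathbf E\big[(\mathbf T^{-1})_{i,\tilde Y}\,g(X)\big].\tag{1}$$
The variable on the right is bounded by $\|\mathbf T^{-1}\|_1$, and $g=1$ gives $\pi_i$. By Hoeffding's inequality, polynomially many noisy examples estimate $r_i(g)$ and $m_i(g)$ to any inverse polynomial accuracy.

**Noise-corrected best response.** The routine $\mathrm{Respond}(i,H,p)$ takes a rule $H$ and a bounded price function $p\ge0$.

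1. Partition $\mathcal X$ into cells $A$ by rounding $\hat\eta_i$ down to a multiple of $\zeta\pi_{\min}$ and $p$ down to a multiple of $\epsilon$. Consider the rules $g_{\mathbf s}=\sum_As_AH\mathbf 1_A$ with $s_A\in[0,1]$.
2. Using (1) cell by cell on fresh examples, form linear estimates $\hat r(\mathbf s)$, $\hat m(\mathbf s)$, $\hat p(\mathbf s)$ of $r_i(g_{\mathbf s})$, $m_i(g_{\mathbf s})$, $\mathbf E[pg_{\mathbf s}]$. Each should be accurate to $\zeta$ for all $\mathbf s$.
3. For each $(r,m)\in\mathcal K\cap\zeta\mathbb Z^2$ with $m\le1/\pi_{\min}$, minimize $\hat p(\mathbf s)$ subject to $|\hat r(\mathbf s)-r|\le2\zeta$ and $|\hat m(\mathbf s)-m|\le2\zeta$. Among these linear programs, return the solution with the largest $\phi(r,m)-\hat p(\mathbf s)$.

**Proposition 8.** *If the estimates are accurate, the returned rule $g\le H$ satisfies, for every rule $g^*\le H$,*
$$\phi_i(g)-\mathbf E[pg]\ge\phi_i(g^*)-\mathbf E[pg^*]-d_i-O(\epsilon).$$

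**Poisson sharing.** Given a feasible $Q$, draw $g_i\sim Q_i$ independently. At an instance $x$, let $Z_0,\dots,Z_n$ be counts that are independent given these rules. The count $Z_0$ is Poisson with mean $1-\sum_iy_i(x)$. For $i\ge1$ and $k\ge1$, let
$$\mathbf P(Z_i=k\mid g_i)=\frac{g_i(x)}{y_i(x)}\cdot\frac{e^{-y_i(x)}y_i(x)^k}{k!}.$$
These probabilities sum to at most $g_i(x)$, and otherwise $Z_i=0$. Class $i$ receives
$$H_i(x)=\mathbf E\left[\frac{Z_i}{Z_0+\dots+Z_n}\,\middle|\,g_1,\dots,g_n\right].\tag{2}$$
Clearly $\sum_iH_i\le1$. A truncated convolution computes (2) from below with exponentially small error, which we absorb into $O(\epsilon)$.

---

**Algorithm 1: Noise-Corrected Priced Frank-Wolfe**

1. Set $\Lambda=2/(\zeta\pi_{\min})$ and $M=\Lambda^2/(n\epsilon)$. Let each $Q_i$ be the point mass at the zero rule.
2. For $t=1,\dots,\lceil\Lambda^2/\epsilon^2\rceil$:
   - Set $p^t=M(\sum_iy_i-1)_+$.
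   - For each $i$, compute $g_i^t=\mathrm{Respond}(i,1,p^t)$.
   - For each $i$, update $Q_i\leftarrow(1-\frac2{t+1})Q_i+\frac2{t+1}\delta_{g_i^t}$.
3. Divide every rule by $\max(1,\sum_iy_i)$. This makes $Q$ feasible.
4. Form candidates $H$: the average $(y_1,\dots,y_n)$, and $O(\epsilon^{-2}\log(2/\delta))$ independent draws of (2).
5. Replace each $H_i$ of each candidate by $\mathrm{Respond}(i,H_i,0)$.
6. For each candidate and each $j\in[n]$, form a classifier by giving all unassigned probability to class $j$.
7. Estimate the performance of these classifiers to within $O(\epsilon)$ using (1), and output the best.

---

**Proposition 9.** *If all estimates are accurate, then after Line 3, $\mathrm{val}(Q)\ge n(\Psi^*-d-O(\epsilon))$.*

**Proposition 10.** *In (2), $H_i=g_if_i$, where the random function $f_i$ depends only on $g_{-i}=(g_j)_{j\ne i}$. For each $x$, we have $f_i(x)=\mathbf E[\xi_x\mid g_{-i}]$ for a variable $\xi_x$ distributed as $\xi$.*

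## 5 APPROXIMATION GUARANTEES AND LOWER BOUNDS

Line 5 lets a class discard instances. The relevant value of an allotment $H$ is therefore $\bar\phi_i(H)=\sup_{g\le H}\phi_i(g)$. Define
$$\rho_G=\begin{cases}1&\text{for concave recall scores,}\\ 2/3&\text{for ratio-of-linear scores,}\\ \mathbf E[\xi^\beta]&\text{for the geometric score }P^\alpha R^\beta.\end{cases}$$

**Theorem 11 (Rounding).** *For each score in Examples 1–3, there is $\mu\in[0,1]$ such that, for every feasible $Q$ and every class $i$,*
$$\mu\,\mathbf E[\bar\phi_i(H_i)]+(1-\mu)\,\bar\phi_i(y_i)\ \ge\ \rho_G\,\mathbf E_{g\sim Q_i}[\phi_i(g)].$$

For ratio-of-linear scores the two roundings complement each other. Sharing does little harm to a rule that predicts often, because its numerator and denominator shrink together. Averaging does little harm to rules that predict rarely, because their scores nearly add.

**Theorem 12 (Guarantee for Algorithm 1).** *For each score in Examples 1–3, with probability at least $1-\delta$, Algorithm 1 outputs a classifier with*
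$$\Psi[h]\ \ge\ \rho_G\Big(1-\frac1n\Big)\Psi^*-2\,\omega\!\left(\frac{\|\mathbf T^{-1}\|_1\,\mathbf E\|\hat{\tilde{\boldsymbol\eta}}-\tilde{\boldsymbol\eta}\|_1}{n\pi_{\min}}\right)-O(\epsilon).$$
*For concave recall scores the factor $1-1/n$ is absent. Sample size, training time and prediction time are polynomial in $n$, $1/\pi_{\min}$, $\|\mathbf T^{-1}\|_1$, $1/\zeta$ and $\log(1/\delta)$. In particular, the score is $\rho_G$-approximable.*

In Examples 2 and 3, $1/\zeta$ can be taken polynomial in $1/\epsilon$. Label noise affects the sample size and the CPE term, and leaves the ratio unchanged.

**Theorem 13 (Lower bound for geometric scores).** *Let $\alpha>0$ and $\beta\in(0,1]$. Unless NP = RP, the score $P^\alpha R^\beta$ is not $\rho$-approximable for any $\rho>(1-1/e)^\beta$. This holds under the restrictions in Theorem 4.*

The approximation threshold of $P^\alpha R$ is thus exactly $1-1/e$. It follows that macro $F_1$ and mean IoU are strictly easier to approximate than the macro-averaged product of precision and recall.

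## 6 CONCLUSION

Among macro-averages of scores that strictly reward recall, concave functions of recall are the only ones that can be learned efficiently to arbitrarily small regret. For the standard intractable scores, noise-corrected Frank-Wolfe followed by rounding attains a constant fraction of the optimum, and this fraction is the best possible for $P^\alpha R$. We have not found the exact threshold for macro $F_1$ and mean IoU, which lies in $[2/3,1)$. For $\sqrt{PR}$, it lies between $0.773$ and $0.796$.

## References

S. Arora, C. Lund, R. Motwani, M. Sudan and M. Szegedy (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM* 45(3).

U. Feige (1998). A threshold of ln n for approximating set cover. *Journal of the ACM* 45(4).

U. Feige (2009). On maximizing welfare when utility functions are subadditive. *SIAM Journal on Computing* 39(1).

U. Feige and J. Vondrák (2010). The submodular welfare problem with demand queries. *Theory of Computing* 6.

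M. Goemans and D. Williamson (1994). New 3/4-approximation algorithms for the maximum satisfiability problem. *SIAM Journal on Discrete Mathematics* 7(4).

M. Jaggi (2013). Revisiting Frank-Wolfe: Projection-free sparse convex optimization. *ICML*.

K.-I. Ko (1982). Some observations on the probabilistic algorithms and NP-hard problems. *Information Processing Letters* 14(1).

W. Kotłowski, M. Wydmuch, E. Schultheis, R. Babbar and K. Dembczyński (2024). A general online algorithm for optimizing complex performance metrics. *ICML*.

O. Koyejo, N. Natarajan, P. Ravikumar and I. Dhillon (2014). Consistent binary classification with generalized performance metrics. *NeurIPS*.

H. Narasimhan, H. Ramaswamy, A. Saha and S. Agarwal (2015). Consistent multiclass algorithms for complex performance measures. *ICML*.

H. Narasimhan, W. Pan, P. Kar, P. Protopapas and H. Ramaswamy (2016). Optimizing the multiclass F-measure via biconcave programming. *ICDM*.

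H. Narasimhan, H. Ramaswamy, S. Tavker, D. Khurana, P. Netrapalli and S. Agarwal (2022). Consistent multiclass algorithms for complex metrics and constraints. arXiv:2210.09695.

N. Natarajan, I. Dhillon, P. Ravikumar and A. Tewari (2013). Learning with noisy labels. *NeurIPS*.

G. Patrini, A. Rozza, A. Menon, R. Nock and L. Qu (2017). Making deep neural networks robust to label noise: A loss correction approach. *CVPR*.

E. Petrank (1994). The hardness of approximation: Gap location. *Computational Complexity* 4.

R. Raz (1998). A parallel repetition theorem. *SIAM Journal on Computing* 27(3).

E. Schultheis, W. Kotłowski, M. Wydmuch, R. Babbar, S. Borman and K. Dembczyński (2024). Consistent algorithms for multi-label classification with macro-at-k metrics. *ICLR*.

Z. Wang and B. Dai (2025). RankSEG-RMA: An efficient segmentation algorithm via reciprocal moment approximation. *NeurIPS*.

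M. Zhang and S. Agarwal (2024). Multiclass learning from noisy labels for non-decomposable performance measures. *AISTATS*.

## A PROOFS

### A.1 Proofs for Section 3

**Proof of Proposition 6.** Put $\lambda_0=1/B$, and let $\Omega=\{(r,m):0<r<1,\ r<\lambda_0m\}$. This set is open and convex.

*Step 1: there are no valleys.* Let $(\mathbf u,\lambda)$ be as in Definition 5, with $\lambda<r_0/m_0$. Put $f(t)=\phi(\mathbf u+t\mathbf e_\lambda)$. We claim that there are no $0<t_1<t_2<1-r_0$ with $f(t_1)<\min(f(0),f(t_2))$.

For any such pair $(\mathbf u,\lambda)$, increasing $s$ lowers neither precision nor recall. Hence $V(t)=\max_{0\le t'\le t}f(t')$.

Suppose $t_1,t_2$ exist. Choose a level strictly between $f(t_1)$ and $\min(f(0),f(t_2))$. Let $t_0$ be the last point before $t_1$ at which $f$ equals that level. The point $\mathbf u+t_0\mathbf e_\lambda$ still has precision above $\lambda$. Its supply curve is therefore constant on $(0,t_1-t_0]$ and strictly larger at $t_2-t_0$. This contradicts concavity.

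*Step 2: $\phi$ is quasi-concave on $\Omega$.* Precision is monotone along any segment in $\Omega$. If recall is constant on the segment, then $\phi$ is monotone on it. Otherwise, orient the segment so that recall increases. If precision does not decrease, $\phi$ is again monotone. If it decreases, the segment has direction $\mathbf e_\lambda$ with $0<\lambda<r/m<\lambda_0$, and Step 1 applies.

*Step 3: $\phi$ is concave on $\Omega$.* Fix $\mathbf v\in\Omega$. The set $U=\{\mathbf v'\in\Omega:\phi(\mathbf v')>\phi(\mathbf v)\}$ is open and convex, and omits $\mathbf v$. By strict monotonicity, it contains $(1+\delta)\mathbf v$ and $\mathbf v+(\delta,-\delta')$ for all small $\delta>0$ and $\delta'\ge0$.

Take a linear function $\ell$ with $\ell>\ell(\mathbf v)$ on $U$. The points just listed show that, after scaling, $\ell(r,m)=r-\kappa m$ with $\kappa\ge0$ and $\ell(\mathbf v)>0$. So the precision of $\mathbf v$ lies strictly between $\kappa$ and $\lambda_0$, and
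$$\mathbf v=m_*(\kappa,1)+t_*\mathbf e_{\lambda_0}\qquad\text{for some }m_*,t_*>0.$$

Choose $\delta>0$ with $(1+\delta)m_*\kappa+t_*<1$. Let $V$ be the supply curve of $\mathbf u=(1+\delta)m_*(\kappa,1)$ and $\lambda_0$. For $s,s'\in(0,1]$, the point $s\mathbf u+s't_*\mathbf e_{\lambda_0}$ lies in $\Omega$ and has $\ell\le\ell(\mathbf v)$, so it is not in $U$. These points include $\mathbf v$. By continuity, $V(t_*)=\phi(\mathbf v)$.

Every $\mathbf v'$ near $\mathbf v$ equals $s\mathbf u+t\mathbf e_{\lambda_0}$ with $s\in[0,1]$ and $t=t_*\ell(\mathbf v')/\ell(\mathbf v)$. Hence
$$\phi(\mathbf v')\le V\big(t_*\ell(\mathbf v')/\ell(\mathbf v)\big).$$
A supporting line of the concave function $V$ at $t_*$ now gives an affine function that dominates $\phi$ near $\mathbf v$ and equals it at $\mathbf v$.

This local property implies concavity. Otherwise, on some segment, $\phi$ minus its chord has a negative minimum. At the first minimizer, the local affine majorant of this difference must have slope zero. Slightly earlier points are then also minimizers, a contradiction.

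*Step 4: $G$ ignores precision.* For fixed $r\in(0,1)$, the function $m\mapsto\phi(r,m)$ is concave, nonincreasing and bounded on $(r/\lambda_0,\infty)$. It is therefore constant there. So $G(P,R)=G_0(R)$ for $P<\lambda_0$, where $G_0$ is concave and strictly increasing.

Suppose $G(P,R)>G_0(R)$ for some $P$ and some $R\in(0,1)$. Take $\mathbf u=(R,R/P)$ and $R'\in(R,1)$, and define $f$ as in Step 1. Then $f(0)>G_0(R)$. As $\lambda\to0$,
$$f(\sqrt\lambda)\to G_0(R),\qquad f(R'-R)\to G_0(R')>G_0(R).$$
For small $\lambda$ this contradicts Step 1. By monotonicity and continuity, $G(P,R)=G_0(R)$ everywhere. ∎

Both lower bounds pass through the following problem. An *allocation instance* has $N$ classes and finitely many items $x$. Items have masses $\mu_x$ and levels $\eta_{ix}\ge0$, with
$$\sum_i\eta_{ix}\le1,\qquad \sum_x\mu_x=O(N),\qquad \sum_x\mu_x\eta_{ix}=\bar r<1\ \text{ for every }i.$$
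An *allocation* consists of fractions $h_i(x)\ge0$ with $\sum_ih_i(x)\le1$. Its *value* is
$$\frac1N\sum_i\phi\Big(\sum_x\mu_x\eta_{ix}h_i(x),\ \sum_x\mu_xh_i(x)\Big).$$
An item of level zero never raises the score of a class.

**Lemma 14 (Embedding).** *An allocation instance with rational data can be turned in polynomial time into an explicit distribution with $n=N+1$ and $\pi_{\min}=\Omega(1/n)$, such that the following hold as $N\to\infty$.*

1. *$\Psi^*$ is at least the value of any allocation, minus $o(1)$.*
2. *Every classifier $h$, restricted to the items and the first $N$ classes, is an allocation of value at least $\Psi[h]-o(1)$.*

**Proof.** Add a pool item of mass $N(1-\bar r)$, with level $1/N$ for each of the $N$ classes. Add another item of mass 1 with all these levels zero. Give all remaining label probability to class $n$, and normalize the masses. Before normalization, each of the first $N$ classes has label mass 1, class $n$ has label mass at least 1, and the total mass is $O(N)$.

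For the first claim, predict class $n$ on everything unallocated.

For the second, all but $\sqrt N$ classes receive at most a fraction $N^{-1/2}$ of the pool. For each such class $i\le N$, the new items raise recall by at most $N^{-1/2}$ and precision by at most $1/N$. Uniform continuity and boundedness of $G$ finish the proof. ∎

**Proof of Proposition 7.** Since $V$ is continuous and not concave, there are $0<t_0<t_1<1-r_0$ such that $V$ lies strictly below its chord on $(t_0,t_1)$. Write
$$W(z)=V(t_0+z(t_1-t_0))=W(0)+\sigma z-\Delta(z),\qquad z\in[0,1],$$
where $\Delta(0)=\Delta(1)=0$ and $\Delta>0$ on $(0,1)$. As $W$ is nondecreasing, $\sigma>0$. Put $\delta=\epsilon_0/(4B)$ and $\Delta_*=\min_{[\delta,0.9]}\Delta$. Choose $\gamma>0$ with $\gamma(1/\sigma+1/\Delta_*)\le\delta$. All these constants depend only on $G$.

Take an instance of Petrank's problem with $N\le Bq$ triples, and create one class per triple. Create the following items, with all unspecified levels zero.

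- Each class has a private item of mass $m_0$ and level $r_0/m_0$.
- Each class has a private item of mass $t_0/\lambda$ and level $\lambda$.
- Each element is an item of mass $(t_1-t_0)/(3\lambda)$, with level $\lambda$ for the triples containing it.

Since $B\lambda\le1$, this is an allocation instance with $\bar r=r_0+t_1$. By joint continuity, we may replace its constants by rationals while changing $W$ by at most $\gamma/4$.

Let $z_i$ be the average fraction that class $i$ receives of its three elements. Then $\sum_iz_i\le q$, and the best score available to class $i$ is $W(z_i)$.

Suppose there are $q$ disjoint triples. Then some allocation has $\sum_iW(z_i)=NW(0)+\sigma q$. Apply Lemma 14, and run a learner with regret at most $\gamma/4$. We may assume $N$ is large. With probability at least $2/3$, the output has $\sum_iW(z_i)\ge NW(0)+\sigma q-\gamma N$, which means
$$\sigma\Big(q-\sum_iz_i\Big)+\sum_i\Delta(z_i)\le\gamma N .$$
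Thus $\sum_iz_i\ge q-\gamma N/\sigma$, and at most $\gamma N/\Delta_*$ classes have $z_i\in[\delta,0.9]$. The number of classes with $z_i>0.9$ is therefore at least
$$q-\gamma N/\sigma-\gamma N/\Delta_*-\delta N\ \ge\ (1-\epsilon_0/2)q .$$

Each such class is predicted with probability above $0.7$ on each of its elements. Sample $O(\log N)$ predictions per element, and keep the triples that win a strict majority on all three of their elements. The kept triples are always disjoint. With high probability they include all those with $z_i>0.9$.

Accept if more than $(1-\epsilon_0)q$ triples are kept. This solves Petrank's problem with one-sided error, so NP = RP. ∎

### A.2 Proofs for Section 4

We use that $\omega$ is subadditive, and that $\omega(s)\le\epsilon+s/\zeta$ for all $s\ge0$. Both follow from concavity.

**Proof of Proposition 8.** Put $s_A=\mathbf E[g^*\mathbf 1_A]/\mathbf E[H\mathbf 1_A]\in[0,1]$. The difference $g_{\mathbf s}-g^*$ has absolute value at most 1 and has mean zero on every cell. Consequently $m_i(g_{\mathbf s})=m_i(g^*)$, and
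$$|r_i(g_{\mathbf s})-r_i(g^*)|\le\frac{\mathbf E|\hat\eta_i-\eta_i|}{\pi_{\min}}+\zeta,\qquad \big|\mathbf E[p(g_{\mathbf s}-g^*)]\big|\le\epsilon .$$
Replacing $g^*$ by $g_{\mathbf s}$ therefore lowers the objective by at most $d_i+2\epsilon$.

Round both coordinates of $(r_i(g_{\mathbf s}),m_i(g_{\mathbf s}))$ down to the grid. The rounded point lies in $\mathcal K$, and $\mathbf s$ is feasible for its linear program.

For any feasible solution of any of the programs, each true coordinate is within $3\zeta$ of the grid point. Its true objective is thus within $O(\epsilon)$ of $\phi(r,m)-\hat p$. Apply this to $\mathbf s$ and to the returned solution. ∎

**Proof of Proposition 9.** We follow the standard analysis of Frank-Wolfe with an inexact oracle (Jaggi, 2013). Put
$$\bar y=\sum_iy_i\in[0,n],\qquad \mathrm{pen}(\bar y)=\frac M2\mathbf E(\bar y-1)_+^2,\qquad \Phi=\mathrm{val}(Q)-\mathrm{pen}(\bar y).$$
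The derivative of $\frac M2(s-1)_+^2$ is $M$-Lipschitz. With $\gamma_t=2/(t+1)$, this gives
$$\Phi^t\ge\Phi^{t-1}+\gamma_t\Big[\sum_i\big(\phi_i(g_i^t)-\mathbf E[p^tg_i^t]\big)-\mathrm{val}(Q^{t-1})+\mathbf E[p^t\bar y^{t-1}]\Big]-\frac{\gamma_t^2Mn^2}2 .$$

Apply Proposition 8 with $g^*=h_i$, sum over $i$, and take the supremum over classifiers $h$. The sum inside the bracket is then at least $\Phi^*-\mathbf E[p^t]$, where $\Phi^*=n(\Psi^*-d-O(\epsilon))$. Convexity and $\mathrm{pen}(1)=0$ give $\mathbf E[p^t(\bar y^{t-1}-1)]\ge\mathrm{pen}(\bar y^{t-1})$. So the bracket is at least $\Phi^*-\Phi^{t-1}$, and
$$\Phi^*-\Phi^t\le(1-\gamma_t)(\Phi^*-\Phi^{t-1})+\gamma_t^2Mn^2/2 .$$
By induction, $\Phi^*-\Phi^t\le2Mn^2/(t+1)$. At the last step this is at most $2n\epsilon$.

Line 3 replaces each rule $g$ by $g'=g/\max(1,\bar y)$. This lowers its score by at most
$$\omega\big(2\mathbf E[g-g']/\pi_{\min}\big)\le\epsilon+\Lambda\mathbf E[g-g'].$$
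The total loss in $\mathrm{val}$ is at most
$$n\epsilon+\Lambda\mathbf E(\bar y-1)_+\ \le\ n\epsilon+\mathrm{pen}(\bar y)+\frac{\Lambda^2}{2M}\ =\ \mathrm{pen}(\bar y)+\frac32n\epsilon .$$
The new value is therefore at least $\Phi-\frac32n\epsilon$. ∎

**Proof of Proposition 10.** Fix $x$. Let $S=\sum_{j\ne i}Z_j$, including $j=0$. Let $Z'$ be an independent Poisson variable with mean $y_i(x)$. If $y_i(x)>0$, then
$$\mathbf E\Big[\frac{Z_i}{Z_i+S}\,\Big|\,S,g_1,\dots,g_n\Big]=\frac{g_i}{y_i}\sum_{k\ge1}\frac{e^{-y_i}y_i^k}{k!}\cdot\frac k{k+S}=g_i\,\mathbf E\Big[\frac1{1+Z'+S}\,\Big|\,S\Big].$$
If $y_i(x)=0$, both sides vanish. Put $\xi_x=1/(1+Z'+S)$.

Averaging over $g_j$ shows that $Z_j$ is unconditionally Poisson with mean $y_j(x)$. The counts are independent, so $Z'+S$ is Poisson with mean 1. ∎

### A.3 Proofs for Section 5

**Lemma 15 (Sharing a ratio).** *Let $f=f_i$ be as in Proposition 10. Fix probability measures $\nu,\nu'$ on $\mathcal X$ and a number $b\ge0$. Put*
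$$\bar f=\int f\,d\nu',\qquad\Gamma=\mathbf E\,\frac{\int f\,d\nu}{1+b\bar f},\qquad z=\frac1{1+b},\qquad s_0=4\,\mathbf E\frac{1+Z}{(2+Z)^2}=0.8823\ldots$$
*Then $\Gamma\ge(1-1/e)z$ and $b\Gamma\ge1/e+s_0(1/2-z)$.*

**Proof.** The first bound follows from $\bar f\le1$ and $\mathbf Ef(x)=1-1/e$.

For the second, draw $x\sim\nu$ and $x'\sim\nu'$. Generate $\xi_x$ and $\xi'_{x'}$ as in Proposition 10, independently given $g_{-i}$. Each is distributed as $\xi$. Since $\bar f$ is determined by $g_{-i}$, we have $\Gamma=\mathbf E[\xi_x/(1+b\bar f)]$.

*Case $b\le\sqrt2$.* Let $k(u)=bu/(1+bu)^2$. Convexity in $\bar f$ gives
$$\frac{\xi_x}{1+b\bar f}\ge\frac{\xi_x}{1+b\xi_x}-k(\xi_x)(\bar f-\xi_x).$$
The function $k$ is nondecreasing on $[0,1/2]$. Also $k(1/2)\le k(1)$, because $b^2\le2$. So $k$ is nondecreasing on the support of $\xi$, and the rearrangement inequality gives
$$\mathbf E[k(\xi_x)\bar f]=\mathbf E[k(\xi_x)\xi'_{x'}]\le\mathbf E[k(\xi)\xi].$$
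Hence
$$b\Gamma\ge\mathbf E\frac{b\xi}{1+b\xi}=\mathbf E\frac{1-z}{1+zZ}.$$
The right side is convex in $z$. At $z=1/2$, it equals $\mathbf E[1/(2+Z)]=1/e$ and has derivative $-s_0$. Its tangent line there is the claimed bound.

*Case $b>\sqrt2$.* By Cauchy–Schwarz,
$$0.597\le(\mathbf E\sqrt\xi)^2\le\Gamma\cdot\mathbf E[1+b\bar f]=\Gamma\,\big(1+b(1-1/e)\big).$$
Put $w=1-z>2-\sqrt2$. Then $b\Gamma\ge0.597\,w/(1-w/e)$. At $w=2-\sqrt2$ this expression exceeds $0.445$, whereas $1/e+s_0(w-1/2)<0.444$. For larger $w$, its derivative $0.597/(1-w/e)^2$ exceeds $0.96>s_0$. ∎

**Proof of Theorem 11.**

*Concave recall scores.* Take $\mu=0$ and apply Jensen's inequality.

*Geometric scores.* Take $\mu=1$, and condition on $g_i=g$. We may assume that $g$ has precision $P>0$. With $c=1+\alpha/\beta$, the function $r^c/m^{c-1}$ is convex and homogeneous of degree 1. Its tangent plane at $g$ gives, for every rule $g'$,
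$$\phi_i(g')^{1/\beta}\ge\mathbf E_X[wg'],\qquad w=\big(cP^{c-1}\eta_i-(c-1)P^c\big)/\pi_i,$$
with equality at $g'=g$.

Take $g'=H_i\mathbf 1(w>0)$. Let $\nu$ have density proportional to $w_+g$ with respect to the law of $X$. By Jensen's inequality,
$$\bar\phi_i(H_i)\ge\Big(\mathbf E_X[w_+g]\int f_i\,d\nu\Big)^\beta\ge\phi_i(g)\int f_i^\beta\,d\nu .$$
Proposition 10 and the conditional Jensen inequality give $\mathbf E[f_i(x)^\beta]\ge\mathbf E[\xi^\beta]$ for each $x$.

*Ratio-of-linear scores.* Write $\phi_i(g)=a/(1+b)$, where
$$a=a(g)=r_i/\beta,\qquad b=b(g)=\big((1-\beta)r_i+\alpha(m_i-r_i)\big)/\beta .$$
Both $a$ and $b$ integrate $g$ against nonnegative weights.

First consider averaging. By the intermediate value theorem, there is $\theta\ge0$ with
$$\theta=\mathbf E_{g\sim Q_i}(a-\theta b)_+ .$$
The rule $g'=\mathbf E_{g\sim Q_i}[g\,\mathbf 1(a>\theta b)]$ is at most $y_i$. It satisfies $a(g')-\theta b(g')=\theta$, so its score is $\theta$. Hence $\bar\phi_i(y_i)\ge\theta$.

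Next consider sharing. Conditionally on $g_i=g$, we have $\mathbf E[\phi_i(H_i)]=a\Gamma$. Here $\Gamma$ is as in Lemma 15, with $\nu$ and $\nu'$ proportional to the integrands of $a(g)$ and $b(g)$. If an integral vanishes, the corresponding measure is arbitrary. Put
$$\mu=\frac2{3s_0},\qquad\kappa_1=\frac23-\mu\Big(1-\frac1e\Big),\qquad\kappa_2=\frac13-\frac\mu e .$$
Since $\mu<0.76$, both $\kappa_1$ and $\kappa_2$ are positive. Their sum is $1-\mu$.

Let $J=\frac23z-\mu\Gamma$. Lemma 15 gives $J\le\kappa_1z\le\kappa_1$, and
$$bJ\le\frac23(1-z)-\frac\mu e-\frac23\Big(\frac12-z\Big)=\kappa_2 .$$
If $J\ge0$, then $a\le\theta b+(a-\theta b)_+$ yields
$$\frac23\phi_i(g)-\mu a\Gamma=aJ\le\kappa_2\theta+\kappa_1(a-\theta b)_+ .$$
If $J<0$, the same inequality is trivial. Averaging over $g\sim Q_i$ turns the right side into $(1-\mu)\theta$, which proves the claim. ∎

**Proof of Theorem 12.** Prices are at most $Mn$, so the numbers of cells, grid points and calls are all polynomial. Each call uses fresh examples. Equation (1), Hoeffding's inequality and a union bound make all estimates accurate with probability at least $1-\delta/2$. To predict at $x$, we evaluate $\hat{\boldsymbol\eta}(x)$ and replay the stored cell tables in order, which takes polynomial time.

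Scores lie in $[0,1]$. By Theorem 11 and Hoeffding's inequality, with probability at least $1-\delta/2$ some candidate in Line 4 satisfies
$$\frac1n\sum_i\bar\phi_i(H_i)\ge\frac{\rho_G}n\,\mathrm{val}(Q)-\epsilon\ge\rho_G\Psi^*-d-O(\epsilon).$$
The last step is Proposition 9. By Proposition 8, Line 5 attains the left side up to a further loss of $d+O(\epsilon)$.

In Line 6, giving the remainder to the class with the lowest score loses at most a fraction $1/n$ of the total. For recall scores it loses nothing. Line 7 loses $O(\epsilon)$. ∎

**Proof of Theorem 13.** We reduce from Label Cover. An instance is a biregular bipartite graph on $\mathcal U\cup\mathcal V$, with a map $\varpi_{uv}:\mathbb Z_L\to[L']$ on each edge. A labeling satisfies the edge $uv$ if $\varpi_{uv}(\ell_u)=\ell_v$. For every $\delta>0$, there are constants $L,L'$ for which it is NP-hard to distinguish two cases (Arora et al., 1998; Raz, 1998; for regularity, Feige, 1998).

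- YES: some labeling satisfies every edge.
- NO: every labeling satisfies at most a fraction $\delta$ of the edges.

Fix $\gamma>0$. Choose an integer $k$, and then $\delta$, so that $1/k+4k^4\delta\le\gamma$.

*Step 1: a set system.* Let $\nu$ be the law of $(v,u_1,\dots,u_k,\chi)$. Here $v\in\mathcal V$ is uniform, the $u_t$ are independent uniform neighbors of $v$, and $\chi:[L']\to[k]$ is a uniform function. Let $S_{u,\ell}$ be the set of points for which some $t$ has $u_t=u$ and $\chi(\varpi_{uv}(\ell))=t$.

By regularity, $\nu(S_{u,\ell})=1/|\mathcal U|$. Each point lies in at most $kL$ sets. In the YES case the sets $S_{u,\ell_u}$ partition the space, since a point lies in $S_{u,\ell_u}$ exactly when $u=u_{\chi(\ell_v)}$.

In the NO case, we claim that any lists $I_u\subseteq\mathbb Z_L$ of average size $\tau$ satisfy
$$\nu\Big(\bigcup_u\bigcup_{\ell\in I_u}S_{u,\ell}\Big)\le1-\frac2e+\frac\tau e+\gamma.\tag{3}$$
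Condition on $(v,u_1,\dots,u_k)$, and put $s=\sum_t|I_{u_t}|$. Then $\mathbf Es=k\tau$. There are three cases.

- If $s\ge2k$, then $1-2/e+s/(ek)\ge1$.
- Suppose $s<2k$ and the projected lists $\varpi_{u_tv}(I_{u_t})$ are pairwise disjoint. Then the covered fraction is at most
$$1-(1-1/k)^s\le1-e^{-s/k}+\frac1k\le1-\frac2e+\frac s{ek}+\frac1k .$$
- The remaining event has probability at most $4k^4\delta$. To see this, label each $u$ at random from its list, or arbitrarily if the list is empty. Label each $v$ by projecting the label of a random neighbor. The expected satisfied fraction is the probability that the labels of $u_1$ and $u_2$ have the same projection, and it is at most $\delta$. So two given positions have lists of size below $2k$ with intersecting projections with probability at most $4k^2\delta$. Now take a union bound over pairs of positions.

Averaging over the three cases proves (3).

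*Step 2: an allocation instance.* The classes are the pairs $(u,c)\in\mathcal U\times\mathbb Z_L$, so $N=L|\mathcal U|$. The items are $L$ copies of the probability space. For a small constant $\theta>0$ and $j\in[L]$, put
$$\lambda_j=\theta^{\beta j},\qquad r_j=\theta^{\alpha(L+1-j)},\qquad\sigma=\lambda_j^\alpha r_j^\beta=\theta^{\alpha\beta(L+1)} .$$
In copy $j$, masses are $|\mathcal U|r_j/\lambda_j$ times $\nu$. Class $(u,c)$ has level $\lambda_j$ on the set $S_{u,c+j}$ of that copy, and level zero elsewhere in it.

Each class thus has $L$ options. Option $j$ has precision $\lambda_j$, recall $r_j$ and score $\sigma$. For small $\theta$ we have $kL\lambda_j\le1$ and $\sum_jr_j<1$, so this is an allocation instance.

*Step 3: options cannot be usefully combined.* Suppose a class receives a fraction $f_j$ of option $j$, and let $F=\max_jf_j>0$. Put $r=\sum_jf_jr_j$ and $m=\sum_jf_jr_j/\lambda_j$. Then $f_jr_j\le\min(Fr_j,m\lambda_j)$.

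Let $A=(\sigma F^\beta m^\alpha)^{1/(\alpha+\beta)}$. For every $j$, we have $(Fr_j)^\beta(m\lambda_j)^\alpha=A^{\alpha+\beta}$. Hence there is a real number $j^*$ such that, for all $j$,
$$Fr_j=A\theta^{\alpha(j^*-j)},\qquad m\lambda_j=A\theta^{\beta(j-j^*)} .$$
At most one integer has $|j-j^*|<1/2$. So $r\le A(1+L\theta^{\min(\alpha,\beta)/2})$. For small enough $\theta$, the score of the class is therefore at most
$$r^{\alpha+\beta}/m^\alpha\le(1+\gamma)\sigma F^\beta.\tag{4}$$
If $F=0$, the score is zero.

*Step 4: the gap.* In the YES case, give class $(u,c)$ all of its option in the copy $j\equiv\ell_u-c\pmod L$. Each copy is then divided according to the partition $\{S_{u,\ell_u}\}$, and the allocation has value $\sigma$.

In the NO case, take any allocation. Attach each class to a copy in which it receives its largest fraction $F$. The classes attached to copy $j$ define lists of some average size $\tau_j$, and $\sum_j\tau_j=L$. Their fractions $F$ sum to at most $|\mathcal U|$ times the measure of the union of their sets. By (3), the average of $F$ over all classes is at most $1-1/e+\gamma$. By (4) and Jensen's inequality, the value is at most
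$$(1+\gamma)(1-1/e+\gamma)^\beta\,\sigma .$$

Given $\rho>(1-1/e)^\beta$, choose $\gamma$ so that this is below $\rho\sigma$. The difference is a positive constant. Since $\phi$ has a modulus, replacing $\lambda_j$ and $r_j$ by nearby rationals changes all values by an arbitrarily small amount.

Apply Lemma 14 and run the assumed learner with a small enough $\epsilon$. Estimating $\Psi[h]$ by sampling then distinguishes YES from NO in randomized polynomial time. So NP ⊆ BPP, which implies NP = RP (Ko, 1982). ∎
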